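# Small-Batch Contrastive Learning Needs Per-Example Memory: A Tight Memory–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global contrastive loss has one softmax normalizer for each of its $N$ anchors. Known methods that provably minimize it with small batches keep a separate state for every anchor. We determine what is lost when this state is reduced. Let the scores have range $B$, and let each visit to an anchor supply at most about $e^B/\log^2N$ negatives. For $\mu$-strongly convex objectives, dimension at least $1/\mu$ and small $\epsilon$, the best algorithm with $S$ bits of state needs
$$\widetilde\Theta\Big(\frac{e^B}{\mu\epsilon}\cdot\frac{N}{\min\{S,N\}}\Big)$$
anchor–negative pairs to find an $\epsilon$-optimal solution. The lower bound holds for affine scores and for every algorithm, even one with unlimited computation and memory inside each epoch. The upper bound holds once $S$ is large enough to store the model. We also give bounds for convex objectives and show that the condition on the batch size is sharp up to logarithmic factors.

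## 1 Introduction

Contrastive representation learning (Chen et al., 2020; Radford et al., 2021) and extreme classification use losses in which each training example, called an anchor, has its own softmax normalizer. Estimating a normalizer from a small mini-batch biases the gradient. A widely used remedy is to keep one running estimate per anchor and refresh it whenever that anchor reappears (Fagan & Iyengar, 2018; Yuan et al., 2022; Wang & Yang, 2022; Wei et al., 2026). The optimizer's state then grows with the dataset.

We study whether this growth can be avoided for the problem
$$\min_{w\in\mathcal W}\;F(w):=\frac1N\sum_{i=1}^N\log\mathbb E_{s\sim\mathcal D_i}\big[e^{s(w)}\big]+\frac\mu2\|w\|^2 .\tag{1}$$
Here $\mathcal W\subset\mathbb R^d$ is convex, and $\mathcal D_i$ is an unknown distribution over score functions $s:\mathcal W\to[0,B]$. In contrastive learning, $s$ is the similarity of anchor $i$ to a random negative minus its similarity to its positive, divided by the temperature and shifted to be nonnegative. We write $\kappa=e^B$. A data loader passes over the anchors repeatedly and supplies $k$ fresh negatives at each visit.

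It is not obvious that per-anchor state is needed. First, for $N=1$ a single scalar suffices to reach the usual stochastic rates with a constant batch size (Qi et al., 2021; Wei et al., 2026). Second, optimization needs only the average gradient, which one might hope to estimate from a short sketch of the normalizers. Third, recent work replaces the table of normalizers by a learned predictor (Wei et al., 2025). This leads to the following question.

> *With small batches, can problem (1) be solved at the best possible rate using a state much smaller than the number of anchors? If not, how many additional samples does a smaller state cost?*

We show that it cannot, and that a state of $S\le N$ bits costs a factor $N/S$. Specifically, we give (i) an algorithm for every memory budget that can hold the model; (ii) a lower bound for all algorithms which, for small $\epsilon$ and $k\lesssim\kappa/\log^2N$, matches it in $N,S,\kappa,\mu,\epsilon$ up to logarithms; and (iii) a lower bound without logarithmic losses for every constant batch size. With $k=\widetilde\Omega(\kappa)$ no per-anchor state is needed. Thus a method fed by such a loader must pay with a batch of size about $\kappa$, a state of size about $N$, or a proportional slowdown.

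The lower bound faces two challenges. First, an epoch contains $Nk$ samples, so anything visible in single batches can be estimated very accurately without any memory. Second, an algorithm may follow the same anchors for arbitrarily many epochs and learn their normalizers. We need its information to grow only linearly in both $S$ and the number of epochs.

For the first challenge, we split the anchors into two hidden groups that pull the model in opposite directions. One group has smaller normalizers and therefore prevails, yet one batch reveals almost nothing about an anchor's group. For the second, we condition on all normalizers. Each stretch of the run then becomes a two-message problem of detecting a weak correlation, to which a strong data-processing argument applies. To our knowledge, this is **the first memory–sample lower bound for contrastive or coupled compositional optimization**.

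## 2 Related Work

**Table 1.** Number of sampled pairs for convex instances of (1) with $\mu=0$. The score range and regularity constants are fixed, and $\bar S=\min\{S,N\}$. The BSGD, SOX and MSVR rates are as tabulated by Wei et al. (2026). SCENT does not need smooth scores.

| Method | Reference | Negatives per visit | State | Sampled pairs |
|---|---|---|---|---|
| BSGD | Hu et al. (2020) | $O(1/\epsilon)$ | $O(d)$ numbers | $O(\epsilon^{-3})$ |
| SOX | Wang & Yang (2022) | $O(1)$ | $O(N+d)$ numbers | $O(N\epsilon^{-3})$ |
| MSVR | Jiang et al. (2022) | $O(1)$ | $O(N+d)$ numbers | $O(N\epsilon^{-2})$ |
| SCENT | Wei et al. (2026) | $O(1)$ | $O(N+d)$ numbers | $O(N\epsilon^{-2})$ |
| Algorithm 2 | Corollary 1 | $O(1)$ | $S=\widetilde\Omega(d)$ bits | $\widetilde O(N\epsilon^{-1/2}+N\epsilon^{-2}/\bar S)$ |
| Any method, $d,N\ge1/\epsilon$ | Theorem 2(b) | $O(1)$ | $S$ bits | $\Omega(N\epsilon^{-2}/\bar S)$ |

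**Methods with Per-Anchor State.** SogCLR (Yuan et al., 2022), SOX, MSVR and SCENT keep one scalar per anchor. Yau et al. (2024) keep one Markov chain per anchor. Wang & Yang (2025) prove lower bounds for a restricted family of first-order methods on coupled compositional problems. Memory is not a parameter of those bounds.

**Methods without Per-Anchor State.** The mini-batch bias can be reduced by large batches (Hu et al., 2020), multilevel Monte Carlo (Hu et al., 2021) or extrapolation (He & Kasiviswanathan, 2023). In each case the largest batch grows as $\epsilon\to0$. Lin et al. (2025) show that every estimator of the softmax from a sampled subset of classes is biased. Their result concerns a single batch and does not constrain algorithms that carry information between batches.

**Memory and Communication Lower Bounds.** Memory lower bounds are known for sparse regression (Steinhardt & Duchi, 2015), parity learning (Raz, 2016), linear regression (Sharan et al., 2019) and convex optimization (Marsden et al., 2022). They are governed by the dimension, whereas ours already holds for $d=1$. The trade-off for uniformity testing of Diakonikolas et al. (2019) is closer in spirit, since it also comes from having to remember items until they reappear. Our Lemma 4 adapts the symmetric strong data-processing inequality of Hadar et al. (2019). Conditioning on side information to obtain a test against independence is an idea of Rahman & Wagner (2012).

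**Binomial Mixtures.** Tian et al. (2017) and Vinayak et al. (2019) use moment matching to build indistinguishable populations of coins. Polyanskiy et al. (2017) use complex analysis for related constructions. Lemma 3 is a construction of this kind, adapted to the reciprocal of a normalizer.

## 3 Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. Let $f_i(w)=\log\mathbb E_{\mathcal D_i}e^{s(w)}$ and $f=\frac1N\sum_if_i$. Let $\mathcal D_i^w$ be the law with density $e^{s(w)-f_i(w)}$ relative to $\mathcal D_i$. We fix a minimizer $w_*$ of $F$, and call a random $\hat w\in\mathcal W$ *$\epsilon$-optimal* if $\mathbb EF(\hat w)-F(w_*)\le\epsilon$. Throughout, $N\ge3$, $S\ge1$, $\mu\in[0,1]$ and $\epsilon\in(0,1/2]$. A tilde hides logarithmic factors.

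**Assumption 1.** There are $G\ge1$ and $L\ge0$ such that:

- (a) $\mathcal W$ is a compact convex subset of the unit ball.
- (b) Every score $s$ is convex and $L$-smooth, with $0\le s\le B$ and $\|\nabla s\|\le G$ on $\mathcal W$.

**Definition 1 (Data loaders).** A *visit* to anchor $i$ reveals $i$ and $k$ fresh independent scores from $\mathcal D_i$. An *epoch* consists of $N$ visits. The *shuffled loader* visits each anchor once per epoch. The *i.i.d. loader* chooses the anchor of each visit uniformly and independently. Hence $T$ epochs use $NkT$ sampled pairs.

**Definition 2 ($S$-bit algorithm).** The algorithm has a state in $\{0,1\}^S$, initially fixed. After each epoch, the new state is an arbitrary measurable function of the old state, all data of that epoch, the epoch number and a random seed. The output is a function of the final state and the seed. The seed is independent of the data and is not charged to the state.

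**Remark:** Only the checkpoint between epochs is charged. It may contain the model, momentum, a table of normalizers, a sketch, an auxiliary network or stored negatives. Within an epoch, the algorithm may evaluate the sampled scores anywhere. The algorithm of Section 4 uses none of this freedom: it reads each score once, at one point.

**Lemma 1.** *Under Assumption 1, $\nabla f_i(w)=\mathbb E_{s\sim\mathcal D_i^w}\nabla s(w)$. With $L_F=L+G^2$, for all $u,w\in\mathcal W$,*
$$0\le f_i(u)-f_i(w)-\langle\nabla f_i(w),u-w\rangle\le\tfrac{L_F}2\|u-w\|^2 .$$

## 4 Stochastic Algorithms with a Memory Budget

We first build a gradient estimator that follows only $m$ anchors. We then use it in an accelerated method.

### 4.1 Basic Estimator: TRACK

By Lemma 1, one draw from $\mathcal D_i^y$ gives an unbiased gradient of $f_i$ at $y$. Rejection sampling produces such a draw without knowing the normalizer; Asi et al. (2021) also use it for softmax gradients. We hold $y$ fixed and spread the rejection sampler over several epochs. For each tracked anchor, we only need to remember whether a score has been accepted.

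**Algorithm 1: TRACK$(y,m,\delta)$**

1. Choose $m$ distinct anchors uniformly at random, and mark them open. Set $v=0$.
2. Run $R=\lceil2(1+\kappa/k)\log(G/\delta)\rceil$ epochs. Accept each score $s$ of an open anchor with probability $e^{s(y)-B}$.
3. On acceptance, close the anchor, round $\nabla s(y)$ to the grid $(\delta/\sqrt d)\mathbb Z^d$, and add it to $v$.
4. After the $R$ epochs, return $g=v/m$.

**Lemma 2.** *Under Assumption 1, for either loader and $\delta\in(0,1/2]$,*
$$\|\mathbb Eg-\nabla f(y)\|\le2\delta,\qquad \mathbb E\|g-\nabla f(y)\|^2\le2G^2/m+8\delta^2 .$$

### 4.2 Accelerated Algorithm

The outer loop is a constant-step form of accelerated stochastic approximation (Ghadimi & Lan, 2012). To keep the state finite, we round iterates to a $\delta$-net $\mathcal W_\delta\subset\mathcal W$ of size at most $(3/\delta)^d$.

**Algorithm 2: A-TRACK$(m,\eta,\delta,T_0)$**

1. Choose $x=z\in\mathcal W_\delta$.
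2. Repeat $T_0$ times:
   - Set $y=(1-\eta)x+\eta z$ and $g=\mathrm{TRACK}(y,m,\delta)$.
   - Set $z^+=\Pi_{\mathcal W}\big((1-\eta)z-\eta g/\mu\big)$ and $x^+=(1-\eta)x+\eta z^+$.
   - Replace $x,z$ by the points of $\mathcal W_\delta$ nearest to $x^+,z^+$.
3. Return $x$.

**Theorem 1.** *Suppose Assumption 1 holds, $\mu>0$ and $1\le m\le N$. Set*
$$\eta=\min\Big\{\frac14\sqrt{\frac\mu{L_F}},\;\frac{m\mu\epsilon}{6G^2}\Big\},\qquad\delta=\frac{\eta\epsilon}{18G},\qquad T_0=\Big\lceil\frac1\eta\log\frac{18G}\epsilon\Big\rceil .$$
*With either loader, Algorithm 2 returns an $\epsilon$-optimal solution. Its state has $O\big(m\log N+d\log\frac{dNL_F}{\mu\epsilon}\big)$ bits, and its number of epochs is*
$$O\Big(\Big(1+\frac\kappa k\Big)\Big(\sqrt{\frac{L_F}\mu}+\frac{G^2}{m\mu\epsilon}\Big)\log^2\frac{L_F}{\mu\epsilon}\Big).$$

When $\mu=0$, adding $\frac\epsilon2\|w\|^2$ changes the objective by an amount in $[0,\epsilon/2]$. Solving the regularized problem to accuracy $\epsilon/2$ gives the following.

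**Corollary 1.** *For $\mu=0$, an $\epsilon$-optimal solution is found with $\widetilde O(m+d)$ bits in $\widetilde O\big((1+\kappa/k)(\sqrt{L_F/\epsilon}+G^2/(m\epsilon^2))\big)$ epochs.*

**Remark:** For smooth scores, $m=1$ already recovers the $N/\epsilon^2$ rate in Table 1, up to logarithms, without a table of normalizers. Taking $m=N$ removes $N$ from the $\epsilon^{-2}$ term.

Large batches remove the need for per-anchor state. If $k\ge2\kappa\log(G/\delta)$, one visit fails to close an anchor with probability at most $\delta^2/G^2$, which is all that the proof of Lemma 2 uses. With the shuffled loader we can then take $R=1$ and $m=N$, and only $\widetilde O(d)$ bits are needed.

## 5 Lower Bounds for Bounded-Memory Algorithms

We now show that the dependence on memory in Theorem 1 cannot be improved beyond logarithmic factors.

**Theorem 2.** *Let $B\ge3$ and $\mathcal W=[-d^{-1/2},d^{-1/2}]^d$. Suppose an $S$-bit algorithm runs for $T$ epochs and is $\epsilon$-optimal on every instance that has affine scores and satisfies Assumption 1 with $G=1$. Let $\bar S=\min\{S,N\}$, and read $1/0$ as $\infty$.*

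*(a) There is a universal $c>0$ such that the following holds for either loader. If $k\le c\kappa/\log^2N$, $\epsilon\le c/\log^2N$ and $d\le\min\{1/\mu,\,c/\epsilon,\,cN\}$, then*
$$T\ge\frac{c\,\kappa}{k\log N}\Big(\frac{c\,d}{\epsilon\,\bar S\log^2N}-1\Big).$$

*(b) For every $k$ there is $c_k>0$, depending only on $k$, such that the following holds for the shuffled loader. If $d\le\min\{1/\mu,\,c_k/\epsilon,\,c_kN\}$, then*
$$T\ge\frac{c_k\,d}{\epsilon\,\bar S}.$$

The bounds carry over to larger dimensions by adding unused coordinates. Combining the two theorems gives the trade-off.

**Corollary 2.** *Let $G=L=1$, $\mu>0$, $d\ge1/\mu$, $N\ge1/(c\mu)$ and $k\le c\kappa/\log^2N$. Let $S\ge Cd\log\frac{dN}{\mu\epsilon}$ for a large universal $C$, and let $\epsilon\le c/(2\bar S\log^2N)$. For either loader, the optimal worst-case number of sampled pairs for an $S$-bit algorithm is*
$$\widetilde\Theta\Big(\frac{\kappa}{\mu\epsilon}\cdot\frac N{\bar S}\Big).$$

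**Remark:** Take $d=\mu=1$ in part (b). With constant batches, at least $\Omega(N/(\bar S\epsilon))$ pairs are needed. The coefficient of $1/\epsilon$ can therefore be independent of $N$ only if $S=\Omega(N)$. For $\mu=0$, taking $d=\lfloor c_k/\epsilon\rfloor$ gives the last row of Table 1. It matches Corollary 1, up to logarithms, when $S=\widetilde\Omega(1/\epsilon)$ and $\bar S\le\epsilon^{-3/2}$.

### 5.1 The Hard Instances

Split the anchors into $d$ blocks whose sizes differ by at most one, and let $j(i)$ be the block of anchor $i$. Each block has a hidden sign $\omega_j\in\{\pm1\}$. Each anchor has a hidden group $V_i\in\{\pm1\}$ and a parameter $p_i\in[0,1]$. Let $A=e^{B-1}$ and $\theta\in(0,1/4]$. A score from $\mathcal D_i$ is drawn as follows.

- With probability $1/A$ it is a *signal*: $s(w)=B-1+\sigma w_{j(i)}$, where $\sigma\in\{\pm1\}$ has mean $\theta\,\omega_{j(i)}V_i$.
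- Otherwise it is *hard*, $s\equiv B-1$, with probability $p_i$, and *easy*, $s\equiv0$, with probability $1-p_i$.

These scores satisfy Assumption 1 with $G=1$ and $L=0$. With $a_0=2-1/A$, direct calculation gives
$$e^{f_i(0)}=Z(p_i):=a_0+(A-a_0)p_i,\qquad\partial_{j(i)}f_i(0)=\theta\,\omega_{j(i)}\frac{V_i}{Z(p_i)} .\tag{2}$$
The next lemma correlates the group with the normalizer while hiding it from any $K$ negatives.

**Lemma 3.** *For all integers $J,K\ge1$ there is a law of $(V,p)$ on $\{\pm1\}\times[0,1]$, with $V$ uniform, such that:*

*(i) $\mathbb E[V/Z(p)]\ge e^{-7J/\sqrt\kappa}/16$.*

*(ii) The mutual information between $V$ and $K$ independent flips of a coin of bias $p$ is at most $e^{-J^2/K}$. It is zero if $J>K$.*

We draw $U=(V_i,p_i)_{i\le N}$ i.i.d. from this law, and $\omega$ uniformly and independently of $U$. Both stay fixed during the run. From now on, $V$ denotes $(V_1,\dots,V_N)$.

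**Remark:** The construction allows negatives to be shared across anchors. Let a negative be a uniform point of $[0,1]^N$, and let the score for anchor $i$ depend only on coordinate $i$. Sharing negatives among distinct anchors then leaves the law of the observed scores unchanged.

### 5.2 Information Gained per Round

The signs $\sigma$ are informative about $\omega$ only in combination with $V$. The following lemma limits what a short message can achieve when little is known about $V$.

**Lemma 4.** *Let $V$ be any random vector in $\{\pm1\}^N$. Given $V$, let $X_1,\dots,X_N$ be independent and finitely valued, with*
$$\Pr(X_i=x\mid V)=Q_i(x)\big(1+V_ia_i(x)\big),\qquad|a_i|\le\rho_i,$$
*where each $Q_i$ is a probability distribution. Let $M$ be a function of $X$, and let $Q_M$ be its law when $X\sim Q:=\bigotimes_iQ_i$. For every $\rho\in[0,1/4]$,*
$$\mathbb E\,\mathrm{KL}(P_{M|V}\|Q_M)\le3\rho^2\big(H(M)+N\log2-H(V)\big)+2\sum_{i:\rho_i>\rho}\rho_i^2 .$$

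A *round* is a fixed group of consecutive epochs. Its *pattern* $Y$ records the visited anchors and the type of each score (signal, hard or easy), but not the signs. Let $n_i$ be the number of signals of anchor $i$ in the round.

**Lemma 5.** *Let $\Lambda\ge1$ and $\Lambda\theta\le1/4$. Suppose the run is split into $T'$ rounds, each of which satisfies*
$$I(V;Y)\le2,\qquad\mathbb En_i^2\le2\Lambda^2,\qquad\mathbb E\big[n_i^2\mathbf 1\{n_i>\Lambda\}\big]\le2/N\quad\text{for all }i.\tag{3}$$
*Then the output of any deterministic $S$-bit algorithm satisfies $I(\omega;\hat w)\le16\Lambda^2\theta^2\bar S\,T'$.*

When $\theta$ is of order $\sqrt\epsilon$, an $\epsilon$-optimal solution must carry $\Omega(d)$ information about $\omega$. By Lemma 3, a round can contain about $\kappa/(k\log N)$ epochs. Appendix C derives Theorem 2 from these two facts.

## 6 Conclusions

For small-batch minimization of the global contrastive loss, we showed that memory and samples trade off inversely until the state has about one bit per anchor. The result is a worst-case statement about algorithms fed by a standard loader. An algorithm that can keep sampling negatives for one anchor is effectively using a large batch, and structured normalizers may be compressible. The state includes the model, so the bound is informative when $N$ is much larger than $d$.

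We have not determined the logarithmic factors, the necessity of the additive $\sqrt{L_F/\mu}$ term, the exact trade-off when $d\ll1/\max\{\mu,\epsilon\}$, or the exact trade-off for non-convex scores.

## Appendix A. Preliminary Lemmas

We use the chain rules for entropy and divergence, data processing, Fano's inequality, and the bounds $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

### A.1 Proof of Lemma 1

The gradient formula follows by differentiating under the expectation. We also have
$$f_i(u)-f_i(w)=\log\mathbb E_{\mathcal D_i^w}e^{s(u)-s(w)}.$$
Convexity of $s$ and Jensen's inequality give the lower bound. For the upper bound, use $s(u)-s(w)\le\langle\nabla s(w),u-w\rangle+\frac L2\|u-w\|^2$. The inner product is at most $G\|u-w\|$ in absolute value. By Hoeffding's lemma, the logarithm of its exponential moment exceeds its mean by at most $G^2\|u-w\|^2/2$. ∎

## Appendix B. Proofs in Section 4

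### B.1 Proof of Lemma 2

Give each anchor an infinite i.i.d. sequence of scores with acceptance coins, which the loader reveals in order. Let $h_i=\nabla s(y)$ for the first accepted score of anchor $i$. That score has law $\mathcal D_i^y$. Hence the $h_i$ are independent, $\mathbb Eh_i=\nabla f_i(y)$ and $\|h_i\|\le G$.

Let $i_1,\dots,i_m$ be the tracked anchors in random order, and let $g^*=\frac1m\sum_ah_{i_a}$. Then $\mathbb Eg^*=\nabla f(y)$. For $a\ne b$,
$$\mathbb E\langle h_{i_a}-\nabla f(y),h_{i_b}-\nabla f(y)\rangle=-\frac{\sum_i\|\nabla f_i(y)-\nabla f(y)\|^2}{N(N-1)}\le0 .$$
Therefore $\mathbb E\|g^*-\nabla f(y)\|^2\le G^2/m$.

Each score is accepted with probability at least $1/\kappa$. A visit thus closes an open anchor with probability at least $1-e^{-k/\kappa}\ge q:=k/(k+\kappa)$. The anchor stays open with probability at most $(1-q)^R$ under the shuffled loader, and at most $(1-q/N)^{NR}$ under the i.i.d. loader. Both are at most $e^{-qR}\le\delta^2/G^2$.

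Let $\phi\in[0,1]$ be the fraction of tracked anchors left open. Then $\|g-g^*\|\le\delta+G\phi$ and $\mathbb E\phi^2\le\mathbb E\phi\le\delta^2/G^2$. So $\mathbb E\|g-g^*\|^2\le4\delta^2$, and both claims follow. ∎

### B.2 Proof of Theorem 1

Let $\Phi(x,z)=F(x)-F(w_*)+\frac\mu2\|z-w_*\|^2$ and $e=g-\nabla f(y)$. Since $x^+-y=\eta(z^+-z)$, Lemma 1 and convexity give
$$F(x^+)\le(1-\eta)F(x)+\eta\Big[f(w_*)+\langle g-e,z^+-w_*\rangle+\frac\mu2\|z^+\|^2\Big]+\frac{L_F\eta^2}2\|z^+-z\|^2 .$$
The point $z^+$ minimizes over $\mathcal W$ the $\mu$-strongly convex function
$$u\mapsto\eta\langle g,u\rangle+\frac{\eta\mu}2\|u\|^2+\frac{(1-\eta)\mu}2\|u-z\|^2 .$$
Its value at $w_*$ therefore exceeds its value at $z^+$ by at least $\frac\mu2\|z^+-w_*\|^2$. Combining the two inequalities,
$$\Phi(x^+,z^+)\le(1-\eta)\Phi(x,z)+\eta\langle e,w_*-z^+\rangle-\frac{(1-\eta)\mu-L_F\eta^2}2\|z^+-z\|^2 .$$
Our choice of $\eta$ gives $\eta\le1/4$ and $(1-\eta)\mu-L_F\eta^2\ge\mu/2$. By Young's inequality,
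$$\Phi(x^+,z^+)\le(1-\eta)\Phi(x,z)+\eta\langle e,w_*-z\rangle+\eta^2\|e\|^2/\mu .$$

Take conditional expectations and apply Lemma 2. The second term contributes at most $4\eta\delta\le\delta$. The third contributes at most $2\eta^2G^2/(m\mu)+\delta$. Rounding adds at most $(G+3)\delta$, because $\Phi$ is $(G+1)$-Lipschitz in $x$ and $2$-Lipschitz in $z$. Initially $\Phi\le6G$. Unrolling the recursion, the final iterates satisfy
$$\mathbb E\Phi\le6Ge^{-\eta T_0}+\frac{2\eta G^2}{m\mu}+\frac{6G\delta}\eta\le\epsilon .$$

The number of epochs is $RT_0$. The state consists of $m$ indices, $m$ flags, two points of $\mathcal W_\delta$, and the vector $v$. The coordinates of $v$ are encoded by integers of size $O(mG\sqrt d/\delta)$. This gives the stated bounds. ∎

## Appendix C. Proofs in Section 5

### C.1 Technical Lemmas

**Proof of Lemma 3.** Define
$$r=\frac{\sqrt A-\sqrt{a_0}}{\sqrt A+\sqrt{a_0}},\qquad\mathcal P_r(\varphi)=\frac{1-r^2}{|1-re^{\mathrm i\varphi}|^2},\qquad h(z)=\frac{(1-r^2)z^J}{(1-rz)^2},\qquad p(z)=-\frac{(1-z)^2}{4z}.$$
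Here $\mathcal P_r$ is the Poisson kernel, and $p(e^{\mathrm i\varphi})=\sin^2(\varphi/2)\in[0,1]$. Push the measures $\mathcal P_r(\varphi)\frac{d\varphi}{2\pi}$ and $\operatorname{Re}h(e^{\mathrm i\varphi})\frac{d\varphi}{2\pi}$ forward under $\varphi\mapsto p(e^{\mathrm i\varphi})$, and call the results $\pi_1$ and $\nu$. Then $\pi_1$ is a probability measure, $|\nu|\le\pi_1$, and $\nu$ has total mass $h(0)=0$.

*Step 1: the normalizer.* Expanding both sides shows that $Z(\sin^2\frac\varphi2)=\frac14(\sqrt A+\sqrt{a_0})^2|1-re^{\mathrm i\varphi}|^2$. Equivalently, $1/Z=\mathcal P_r/\sqrt{Aa_0}$. By the Poisson integral formula,
$$\int\frac{d\nu}Z=\frac{h(r)}{\sqrt{Aa_0}}=\frac{r^J(\sqrt A+\sqrt{a_0})^2}{4Aa_0}\ge\frac{r^J}8 .\tag{4}$$
Put $x=\sqrt{a_0/A}$, so that $x^2\le2e/\kappa\le2/e^2$. Then $\log(1/r)\le2x/(1-x^2)\le7/\sqrt\kappa$.

*Step 2: the coin flips.* Let $q_y(p)=\binom Kyp^y(1-p)^{K-y}$. The integral $\int q_y\,d\nu$ is the real part of the mean of $q_y(p(z))h(z)$ over the unit circle. This function is holomorphic on $0<|z|<1/r$, so the mean can instead be taken over $|z|=t:=e^{-\lambda}$, where $\lambda=J/K$. On that circle,
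$$|p(z)|+|1-p(z)|=\frac{|1-z|^2+|1+z|^2}{4t}=\cosh\lambda .$$
Thus $\tilde p(z):=|p(z)|/\cosh\lambda$ lies in $[0,1]$, and $|q_y(p(z))|=(\cosh\lambda)^Kq_y(\tilde p(z))$. Also $|h(te^{\mathrm i\varphi})|\le t^J\mathcal P_{rt}(\varphi)$.

Let $\pi_2$ be the law of $\tilde p(te^{\mathrm i\varphi})$ when $\varphi\sim\mathcal P_{rt}(\varphi)\frac{d\varphi}{2\pi}$. Since $\cosh\lambda\le e^{\lambda^2/2}$, for every $y$,
$$\Big|\int q_y\,d\nu\Big|\le e^{-J\lambda+K\lambda^2/2}\int q_y\,d\pi_2=e^{-J^2/(2K)}\int q_y\,d\pi_2 .\tag{5}$$
If $J>K$, then $q_y(p(z))h(z)$ extends holomorphically to $z=0$ and vanishes there. The left side of (5) is then zero.

*Step 3: the law.* Let $V$ be uniform. Given $V$, draw $p$ from the probability measure $\frac12(\pi_1+\pi_2+V\nu)$. Then $\mathbb E[V/Z(p)]=\frac12\int d\nu/Z$, so (4) proves (i).

Given $K$ flips with $y$ heads, the conditional mean of $V$ is $\int q_y\,d\nu\big/\int q_y\,d(\pi_1+\pi_2)$. Since $\mathrm{KL}\le\chi^2$, the mutual information is at most the expected square of this mean. Now (5) proves (ii). ∎

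**Proof of Lemma 4.** Let $\Gamma=N\log2-H(V)$ and $D_i=(V_{<i},X_{>i})$. Conditional independence of the $X_i$ gives two facts:

- Given $(D_i,V_i)$, the variable $X_i$ has law $Q_i(1+V_ia_i)$.
- Given $D_i$, the chain $V_i\to X_i\to M$ is Markov. Indeed, the law of $X_{<i}$ given $(V,X_{\ge i})$ depends only on $V_{<i}$.

Define $\alpha_i=I(M;V_i\mid D_i)$, $\beta_i=\mathbb E\,\mathrm{KL}(P_{X_i|D_i}\|Q_i)$ and
$$\Xi=\sum_iI(V_i;X_{>i}\mid V_{<i})=\sum_iI(X_i;V_{<i}\mid X_{>i}).$$
The two sums agree because each equals $\sum_{i<l}I(V_i;X_l\mid V_{<i},X_{>l})$; this is Csiszár's sum identity. The chain rule gives
$$I(M;V)\le\sum_iI(M,X_{>i};V_i\mid V_{<i})=\Xi+\sum_i\alpha_i,\qquad\sum_i\beta_i=\Xi+\mathrm{KL}(P_X\|Q).$$
By data processing,
$$\mathbb E\,\mathrm{KL}(P_{M|V}\|Q_M)=I(M;V)+\mathrm{KL}(P_M\|Q_M)\le\sum_i(\alpha_i+\beta_i).\tag{6}$$
Call $i$ *good* if $\rho_i\le\rho$, and *bad* otherwise. Let $b=\sum_{\text{bad}}\rho_i^2$.

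*Step 1: bad indices.* The Markov property gives $\alpha_i\le I(X_i;V_i\mid D_i)$. Therefore
$$\alpha_i+\beta_i\le\mathbb E\,\mathrm{KL}(P_{X_i|V_i}\|Q_i)\le\rho_i^2 .$$
Bad indices contribute at most $b$ to (6).

*Step 2: good $\beta_i$.* Let $\bar v_i=\mathbb E[V_i\mid D_i]$, so that $P_{X_i|D_i}=Q_i(1+\bar v_ia_i)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,
$$\beta_i\le\rho^2\,\mathbb E\bar v_i^2\le2\rho^2\big(\log2-H(V_i\mid D_i)\big).$$
The terms in parentheses are nonnegative. Over all $i$ they sum to $\Gamma+\Xi\le\Gamma+\sum_i\beta_i$. Hence $\sum_{\text{good}}\beta_i\le2\rho^2(\Gamma+b+\sum_{\text{good}}\beta_i)$. Since $2\rho^2\le1/8$,
$$\sum_{\text{good}}\beta_i\le3\rho^2\Gamma+b/7 .$$

*Step 3: good $\alpha_i$.* Condition on $D_i$ and write $\bar v=\bar v_i$. If $|\bar v|=1$, the contribution to $\alpha_i$ is zero. Otherwise,
$$\Pr(V_i=1\mid X_i=x)=\frac{(1+\bar v)(1+a_i(x))}{2(1+\bar va_i(x))}.$$
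As $a_i(x)$ ranges over $[-\rho,\rho]$, this ranges over an interval of length
$$\frac{\rho(1-\bar v^2)}{1-\bar v^2\rho^2}\le\rho\sqrt{1-\bar v^2}.$$
By the Markov property,
$$|\Pr(V_i=1\mid M)-\Pr(V_i=1)|\le\rho\sqrt{1-\bar v^2}\;\mathrm{TV}(P_{X_i|M},P_{X_i}).$$
Since $\Pr(V_i=1)\Pr(V_i=-1)=(1-\bar v^2)/4$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give
$$\mathrm{KL}(P_{V_i|M}\|P_{V_i})\le4\rho^2\,\mathrm{TV}(P_{X_i|M},P_{X_i})^2\le2\rho^2\,\mathrm{KL}(P_{X_i|M}\|P_{X_i}).$$
Averaging over $M$ and $D_i$ yields $\alpha_i\le2\rho^2I(M;X_i\mid D_i)$.

For every index $i$, let
$$\Delta_i=I(M;X_i\mid D_i)-\alpha_i=I(M;V_{<i},X_{\ge i})-I(M;V_{\le i},X_{>i}).$$
These terms are nonnegative by the Markov property. They telescope to $I(M;X)-I(M;V)\le H(M)$. For good $i$ we have $\alpha_i\le2\rho^2(\alpha_i+\Delta_i)$, so $\alpha_i\le3\rho^2\Delta_i$. Thus $\sum_{\text{good}}\alpha_i\le3\rho^2H(M)$.

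Substituting the three bounds into (6) proves the lemma. ∎

**Proof of Lemma 5.** Let $Y^t$ be the pattern of round $t$, and let $X_i^t\in\{\pm1\}^{n_i}$ list the signs of anchor $i$ in that round. The state $M_t$ after the round is a function of $X^t$ and $O_t:=(M_{t-1},Y^t)$. Put $\widetilde V_i=\omega_{j(i)}V_i$.

The vector $\omega$ is independent of $U$. Given $U$, the pattern $Y^t$ is independent of $(\omega,M_{<t})$. Hence
$$I(\omega;\hat w)\le\sum_tI(\omega;M_t\mid U,M_{<t})\le\sum_tI(\omega;M_t\mid U,M_{<t},Y^t).\tag{7}$$

Given $(\omega,U,M_{<t},Y^t)$, all signs of the round are independent, and those of anchor $i$ have mean $\theta\widetilde V_i$. Let $Q_i$ be the equal mixture of the two laws of $X_i^t$ corresponding to $\widetilde V_i=\pm1$. Then $X_i^t$ has conditional law $Q_i(1+\widetilde V_ia_i)$, where
$$a_i(x)=\tanh\Big(\operatorname{artanh}(\theta)\sum_lx_l\Big),\qquad|a_i|\le n_i\theta=:\rho_i .$$
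In particular, the conditional law of $M_t$ depends only on $(\widetilde V,O_t)$.

Let $Q_{M_t|O_t}$ be the law of $M_t$ when the signs are drawn from $\bigotimes_iQ_i$ instead. It depends only on $O_t$. Conditional mutual information is at most the expected divergence to any reference law determined by the conditioning variables. So the $t$-th term of (7) is at most
$$\mathcal I_t:=\mathbb E\,\mathrm{KL}\big(P_{M_t|\widetilde V,O_t}\,\|\,Q_{M_t|O_t}\big).$$

The vector $\widetilde V$ is uniform, and $\omega$ is independent of $(V,Y^t)$. Therefore
$$N\log2-H(\widetilde V\mid O_t)=I(\widetilde V;O_t)\le I(V,\omega;Y^t)+H(M_{t-1})\le2+S .$$
Apply Lemma 4 to $\widetilde V$ conditionally on $O_t$, with $\rho=\Lambda\theta$, and average. By (3),
$$\mathcal I_t\le3\Lambda^2\theta^2(2S+2)+4\theta^2\le16\Lambda^2\theta^2S .$$
Applying it with $\rho=0$ gives $\mathcal I_t\le2\theta^2\sum_i\mathbb En_i^2\le4\Lambda^2\theta^2N$. Summing the smaller bound over the rounds proves the lemma. ∎

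**Lemma 6.** *Suppose $\mathbb E[V_i/Z(p_i)]\ge\gamma>0$, $\theta=20\sqrt\epsilon/\gamma\le1/4$, and $d\le\min\{1/\mu,\,1/(12\epsilon),\,\gamma^2N/64\}$. If $\mathbb E[F(\hat w)-F(w_*)]\le\epsilon$, where the expectation includes the random instance, then $I(\omega;\hat w)>d/8$.*

*Proof.* The objective separates as $F(w)=\sum_jF_j(w_j)$ with each $F_j$ convex, and $\mathcal W$ is a product of intervals. Block $j$ has $N_j\ge N/(2d)$ anchors. Call it *typical* if the average of $V_i/Z(p_i)$ over the block is at least $\gamma/2$. Since $|V_i/Z(p_i)|\le1$, Chebyshev's inequality shows that a block is atypical with probability at most $4/(\gamma^2N_j)\le1/8$.

Let $u=\theta\gamma/6=\frac{10}3\sqrt\epsilon$, which is at most $d^{-1/2}$. For a typical block, (2), Lemma 1 with $L_F=1$, and $\mu\le1/d$ give
$$F_j(0)-F_j(-\omega_ju)\ge\frac{N_j}N\cdot\frac{\theta\gamma u-u^2}2-\frac{\mu u^2}2\ge\frac{3u^2}{4d}=\frac{25\epsilon}{3d}.$$
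Set $\hat\omega_j=1$ if $\hat w_j<0$, and $\hat\omega_j=-1$ otherwise. If block $j$ is typical and $\hat\omega_j\ne\omega_j$, then $F_j'(0)\hat w_j\ge0$. By convexity $F_j(\hat w_j)\ge F_j(0)$, so this coordinate contributes at least $25\epsilon/(3d)$ to the optimality gap.

Suppose $I(\omega;\hat w)\le d/8$, and let $e_j=\Pr(\hat\omega_j\ne\omega_j)$. By Fano's and Pinsker's inequalities and the independence of the $\omega_j$,
$$2\sum_j(1/2-e_j)^2\le\sum_jI(\omega_j;\hat w)\le d/8 .$$
By Cauchy–Schwarz, $\sum_je_j\ge d/4$. The expected number of typical blocks with a wrong sign is therefore at least $d/8$. The expected gap is then at least $25\epsilon/24$, a contradiction. ∎

### C.2 Proof of Theorem 2

In each case we choose a round length $\ell$, integers $J,K$ for Lemma 3, and numbers $\Lambda,\gamma$ such that (3) holds and $\mathbb E[V_i/Z(p_i)]\ge\gamma$. The last round may be shorter, which does not affect the bounds.

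*Parameters for (b).* Take $\ell=1$, $K=\Lambda=k$ and $J=k+1$. Each anchor shows at most $k$ hard-or-easy coin flips per round, so Lemma 3 gives $I(V;Y)=0$. Also $n_i\le k$, so (3) holds. Since $\kappa\ge e^3$, we may take $\gamma=e^{-2(k+1)}/16$.

*Parameters for (a).* Let $\Lambda=\log N$, $c_0=1/1200$ and $c\le c_0$. Take
$$\ell=\Big\lceil\frac{c_0\kappa}{k\Lambda}\Big\rceil,\qquad K=3\ell k,\qquad J=\big\lceil\sqrt{K\Lambda}\big\rceil .$$
The condition on $k$ gives $\ell\ge\Lambda$ and $\ell k\le2c_0\kappa/\Lambda$. Hence $K\Lambda\le\kappa/200$ and $J\le2\sqrt{K\Lambda}\le\sqrt\kappa/7$. By Lemma 3 we may take $\gamma=1/44$, and $e^{-J^2/K}\le1/N$.

Under the shuffled loader, each anchor is visited at most $\ell$ times per round. Under the i.i.d. loader, a Chernoff bound shows that it is visited more than $3\ell$ times with probability at most $e^{(e-1)\ell-3\ell}\le1/N$.

The visiting schedule and the positions of the signals are independent of $U$. Given them, the pairs consisting of $V_i$ and the coin flips of anchor $i$ are independent across $i$. An anchor with at most $K$ flips contributes at most $e^{-J^2/K}$ to the mutual information, and any other anchor contributes at most $\log2$. Thus
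$$I(V;Y)\le Ne^{-J^2/K}+\log2\le2 .$$

The number $n$ of signals in one visit satisfies $\mathbb Ee^{2n}\le e^{k(e^2-1)/A}\le e^{18k/\kappa}$. Since $18k/\kappa\le1$, under either loader
$$\mathbb Ee^{2n_i}\le\exp\big(\ell(e^{18k/\kappa}-1)\big)\le e^{36\ell k/\kappa}\le2 .$$
Using $n_i^2\le e^{n_i}$ and $\mathbf 1\{n_i>\Lambda\}\le e^{n_i}/N$ gives the other two conditions in (3).

*Conclusion.* Set $\theta=20\sqrt\epsilon/\gamma$. If $c$, respectively $c_k$, is small enough, the hypotheses of the theorem imply $\Lambda\theta\le1/4$ and the hypotheses of Lemma 6.

The algorithm has expected gap at most $\epsilon$ on every instance, and hence on the random instance. Fix a seed for which the latter remains true. Lemmas 5 and 6 give
$$\Big\lceil\frac T\ell\Big\rceil>\frac d{128\Lambda^2\theta^2\bar S}=\frac{\gamma^2d}{51200\,\Lambda^2\epsilon\bar S}.$$
For $\ell=1$ this is (b). For (a), use $T\ge\ell(\lceil T/\ell\rceil-1)$ and $\ell\ge c_0\kappa/(k\log N)$. ∎

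### C.3 Proof of Corollary 2

For the upper bound, the condition on $S$ allows us to choose $m\in\{1,\dots,N\}$ with $m=\Omega(\bar S/\log N)$ in Theorem 1. We have $k(1+\kappa/k)\le2\kappa$. Also $\mu^{-1/2}\le1/(\bar S\mu\epsilon)$, because $\bar S\epsilon\le1$. Hence $NkT=\widetilde O(\kappa N/(\bar S\mu\epsilon))$.

For the lower bound, apply Theorem 2(a) in dimension $d'=\lfloor1/\mu\rfloor\ge1/(2\mu)$, and pad the domain with zero coordinates. The condition on $k$ implies $B\ge3$. We have $d'\le cN$ and $d'\le\bar S\le c/\epsilon$, so the theorem applies. Finally, $cd'/(\epsilon\bar S\log^2N)\ge2$. Therefore
$$NkT\ge\frac{c^2\,\kappa N}{4\mu\epsilon\,\bar S\log^3N}.\qquad∎$$
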